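# Stabilizing with Non-Positive Kernels: A Short Proof of the Representer Theorem

Claude

*Autonomous unpublished manuscript*

Indefinite Kernels, Reproducing Kernel Kreĭn Space, Representer Theorem, Saddle Points

## Abstract

We give an elementary proof of the representer theorem of Ong, Mary, Canu and Smola for constrained stabilization in a Reproducing Kernel Kreĭn Space (RKKS). The two sides of the saddle point inequality are compared at functions which agree on the training data. The loss and the constraints cancel, leaving the sign of a quadratic polynomial in one variable. No derivative, projection or topology is needed, and every strictly monotonic stabilizer is covered. The same cancellation treats points which are only stationary, for which we find the exact condition on the stabilizer. Two-dimensional examples show that the hypotheses are needed.

## 1. Why Another Proof?

The main result of (Ong et al., 2004, Theorem 11) states that a saddle point of a constrained regularized risk in an RKKS is a linear combination of the kernel functions at the training points. The loss $L$ is continuous and convex, the constraints $C$ are continuous, and the stabilizer $\Omega$ is continuous and strictly monotonic.

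The proofs known to us all differentiate a Lagrangian. This gives an equation

$$\sum_i c_i\,k(x_i,\cdot)+2\,\Omega'(\langle f,f\rangle)\,f=0, \tag{1}$$

which is then solved for $f$. Ong et al. (2004) use subdifferentials. Da Costa et al. (2023) formalize the statement for differentiable $L$, $C$ and $\Omega$, under a regularity condition on the constraints. For a smooth unconstrained problem with linear $\Omega$ the computation is immediate (Shilton et al., 2020). In the generality of the theorem it has several costs:

- Passing from a constrained problem to (1) requires a multiplier rule, and so a condition on the constraints.
- Nonsmooth terms require sum and chain rules for subdifferentials. Convex analysis does not suffice, since $\langle f,f\rangle$ is not convex.
- Solving (1) requires dividing by $\Omega'$, which for a strictly monotonic function may vanish or fail to exist.

The proof below has none of these steps. It uses only the expansion of a square and one fact of linear algebra, with one-variable calculus added when the hypothesis is itself about a derivative.

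Two of its ingredients are classical. Perturbing by functions which vanish on the data is standard for splines (de Boor & Lynch, 1966) and for Hilbert space representer theorems (Schölkopf et al., 2001; Dinuzzo & Schölkopf, 2012). See (Giribet et al., 2010) for minimizing splines in Kreĭn spaces. Our last step reproves a textbook fact on linear forms (Rudin, 1991, Lemma 3.9). The step we have not seen elsewhere is to pair an ascending with a descending perturbation so that the data terms cancel.

Section 2 states the problem. Section 3 proves the theorem and its semiparametric extension. Section 4 tests the hypotheses on toy problems.

## 2. Stabilization in Kreĭn Spaces

In a Hilbert space one proves the representer theorem by projecting onto the span of the $k(x_i,\cdot)$. We begin with an example in which there is no such projection.

**Example 1 (Minkowski plane)** *Identify the function $f(\xi,\eta)=a\xi+b\eta$ on $\mathbb R^2$ with the pair $(a,b)$, and let*

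$$\langle (a,b),(a',b')\rangle=aa'-bb'.$$

*The kernel function at $x=(\xi,\eta)$ is $k(x,\cdot)=(\xi,-\eta)$. For $x_1=(1,1)$, the line spanned by $k(x_1,\cdot)$ is its own orthogonal complement. No function outside this line has an orthogonal projection onto it.*

### 2.1. The learning problem

Let $\mathcal K$ be an RKKS on a set $\mathcal X$, with kernel $k$. The main proof uses only that $\mathcal K$ is a real vector space of functions with a symmetric bilinear form, that $k$ is symmetric, and that

$$k(x,\cdot)\in\mathcal K,\qquad \langle f,k(x,\cdot)\rangle=f(x)\qquad\text{for all } f\in\mathcal K,\ x\in\mathcal X .$$

Given training data $X=(x_1,\dots,x_m)$, write

$$q(f)=\langle f,f\rangle,\qquad Tf=(f(x_1),\dots,f(x_m)),\qquad \mathcal N=\{h\in\mathcal K: Th=0\}.$$

The problem is

$$\underset{f\in\mathcal K}{\text{stabilize}}\ \ J(f)=L\{f,X\}+\Omega(q(f))\qquad\text{subject to } C\{f,X\}\le d. \tag{2}$$

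Here $L$ has values in $\mathbb R$, $C$ has values in $\mathbb R^n$, and both depend on $f$ only through $Tf$. For $C$, Ong et al. (2004) make this assumption in their proof, and it cannot be dropped (Example 4). For a fixed $\lambda\in\mathbb R^n$ the Lagrangian is

$$\mathcal L(f)=J(f)+\lambda^\top(C\{f,X\}-d).$$

### 2.2. Saddle points and stationary points

Ong et al. (2004) call the solutions of (2) both saddle points and stationary points, without a formal definition. We treat both notions. We define each in a weak form, which makes the theorem stronger.

**Definition 1 (Saddle point)** *A function $f^*$ is a saddle point of (2) if there are $\lambda\in\mathbb R^n$ and subspaces $\mathcal U,\mathcal V$ of $\mathcal K$ with $\mathcal U+\mathcal V\supseteq\mathcal N$ such that, for each $u\in\mathcal U$ and $v\in\mathcal V$,*

$$\mathcal L(f^*+tv)\le\mathcal L(f^*)\le\mathcal L(f^*+tu)\qquad\text{for all sufficiently small } |t|. \tag{3}$$

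The usual case is $\mathcal U+\mathcal V=\mathcal K$. For instance, one may minimize over the positive part $\mathcal H_+$ of $\mathcal K$ and maximize over the negative part $\mathcal H_-$, a view of stabilization taken by Loosli et al. (2016). A Kuhn–Tucker saddle point in $(f,\lambda)$ is covered by $\mathcal U=\mathcal K$, $\mathcal V=\{0\}$.

Adding an element of $\mathcal N$ preserves feasibility. Hence every constrained local minimum is also covered, whether or not it has multipliers: take $\lambda=0$, $\mathcal U=\mathcal N$, $\mathcal V=\{0\}$. For a local maximum, exchange $\mathcal U$ and $\mathcal V$.

**Definition 2 (Stationary point)** *A function $f^*$ is a stationary point of (2) if, for each $h\in\mathcal N$, the map $t\mapsto\mathcal L(f^*+th)$ has derivative zero at $t=0$.*

This condition does not depend on $\lambda$ and asks no smoothness of $L$ or $C$. It holds if the Gateaux derivative of some Lagrangian vanishes at $f^*$. It also holds if $f^*$ is feasible and $J$ has derivative zero at $f^*$ along every feasible line.

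We call $\Omega$ *flat* at $s$ if $\Omega'(s)$ exists and equals zero.

## 3. Machine Learning in RKKS

### 3.1. Representer Theorem

Part (a) below is the theorem of Ong et al. (2004), without the continuity and convexity assumptions. Part (b) is its version for stationary points. The extra condition in (b) is implicit in solving (1) for $f$, and the statement is false without it (Example 3).

**Theorem 3** *Let $\Omega:\mathbb R\to\mathbb R$ be strictly monotonic, and let $L$ and $C$ be arbitrary functions of $Tf$. Suppose that either*

*(a) $f^*$ is a saddle point of (2), or*

*(b) $f^*$ is a stationary point of (2) and $\Omega$ is not flat at $q(f^*)$.*

*Then $f^*=\sum_{i=1}^m\alpha_i\,k(x_i,\cdot)$ for some $\alpha\in\mathbb R^m$.*

**Proof** Functions which agree on the data have the same loss and constraint values, so

$$\mathcal L(f)-\mathcal L(g)=\Omega(q(f))-\Omega(q(g))\qquad\text{whenever } f-g\in\mathcal N. \tag{4}$$

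We first show that $\langle f^*,h\rangle=0$ for every $h\in\mathcal N$.

(a) Write $h=u-v$ with $u\in\mathcal U$ and $v\in\mathcal V$. The functions $f^*+tu$ and $f^*+tv$ differ by $th\in\mathcal N$. Thus (3) and (4) give $\Omega(q(f^*+tu))\ge\Omega(q(f^*+tv))$ for small $|t|$. Since $\Omega$ is strictly monotonic, the polynomial

$$q(f^*+tu)-q(f^*+tv)=2t\,\langle f^*,h\rangle+t^2\,\big(q(u)-q(v)\big)$$

does not change sign at $t=0$. Its linear coefficient is therefore zero.

(b) If $\langle f^*,h\rangle\ne0$, the polynomial $s(t)=q(f^*+th)$ has $s'(0)\neq0$, so it has a differentiable local inverse $t(s)$. By (4), $\Omega(s)$ differs from $\mathcal L(f^*+t(s)h)$ by a constant. Stationarity then makes $\Omega$ flat at $q(f^*)$, a contradiction.

In both cases, $Tg\mapsto\langle f^*,g\rangle$ is thus a well defined linear form on $T\mathcal K\subseteq\mathbb R^m$. Extending it to $\mathbb R^m$ gives an $\alpha$ with $\langle f^*,g\rangle=\sum_i\alpha_i\,g(x_i)$ for all $g\in\mathcal K$. Taking $g=k(x,\cdot)$ yields $f^*(x)=\sum_i\alpha_i\,k(x_i,x)$. ■

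### 3.2. Extensions

Suppose that $L$ and $C$ are evaluated at $f+g_\theta$, where $g_\theta$ is a parametric term with $\theta\in\mathbb R^p$, while the stabilizer remains $\Omega(q(f))$. We read Definitions 1 and 2 in $\mathcal K\times\mathbb R^p$, with $\mathcal N\times\{0\}$ in place of $\mathcal N$.

**Theorem 4 (Semiparametric case)** *If $(f^*,\theta^*)$ satisfies (a) or (b), then $f^*$ lies in the span of the $k(x_i,\cdot)$.*

**Proof** Identity (4) holds for each fixed $\theta$. In case (a), write $(h,0)=(u,\tau)-(v,\tau)$ with $(u,\tau)\in\mathcal U$ and $(v,\tau)\in\mathcal V$. The two perturbed points share the parameter $\theta^*+t\tau$, so (4) applies to them. In case (b) the parameter stays at $\theta^*$. The rest of the proof is unchanged. ■

Stationarity may also be expressed as $0\in\partial\mathcal L(f^*)$. With the subdifferential of convex analysis, this says that $f^*$ minimizes $\mathcal L$, which is case (a). With that of Clarke (1983), it says by definition that for all $h$,

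$$\limsup_{g\to f^*,\ t\downarrow0}\ \frac{\mathcal L(g+th)-\mathcal L(g)}{t}\ \ge\ 0. \tag{5}$$

The limit is taken in the strong topology of $\mathcal K$, in which the inner product is continuous. Here too, (4) replaces the subdifferential calculus.

**Proposition 5 (Subgradients)** *In the setting of Theorem 3, the expansion also holds if (5) is true for all $h\in\mathcal N$ and there is a $\kappa>0$ with $|\Omega(s)-\Omega(s')|\ge\kappa|s-s'|$ for all $s,s'$ near $q(f^*)$.*

**Proof** Suppose that $h\in\mathcal N$ and $\langle f^*,h\rangle\neq0$. Choose the sign of $h$ so that $\langle f^*,h\rangle$ is negative if $\Omega$ increases, and positive if it decreases. By (4), the quotient in (5) is a secant slope of $\Omega$ multiplied by $2\langle g,h\rangle+t\,q(h)$. Its upper limit is therefore at most $-2\kappa|\langle f^*,h\rangle|<0$, contradicting (5). Hence $f^*$ is orthogonal to $\mathcal N$, and the last paragraph of the proof of Theorem 3 applies. ■

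For locally Lipschitz $\Omega$, the slope condition means $0\notin\partial\Omega(q(f^*))$. This is the condition which permits the division in (1).

## 4. Illustration with Toy Problems

We work in the Minkowski plane of Example 1, with one training point. In Examples 2 to 4 it is $x_1=(1,0)$. Then $f(x_1)=a$, and the kernel expansions are exactly the functions with $b=0$.

**Example 2 (A saddle point at which (1) says nothing)** *Let $L=(a-1)^2$ and $\Omega(s)=(s-1)^3$, with no constraints. For $a$ near $1$,*

$$J(1,b)=-b^6\ \le\ 0=J(1,0)\ \le\ (a-1)^2\big(1+(a-1)(a+1)^3\big)=J(a,0).$$

*Thus $(1,0)$ is a saddle point and Theorem 3(a) applies. Both coefficients of (1) vanish there, so that equation cannot be solved for $f$.*

**Example 3 (Flat stabilizers)** *Let $\Omega$ be any stabilizer which is flat at some $s_0$. Choose $a_0$ and $b_0\ne0$ with $a_0^2-b_0^2=s_0$, and let $L=(a-a_0)^2$. The gradient of $J$ vanishes at $(a_0,b_0)$, which is not a kernel expansion. The condition in Theorem 3(b) is therefore exact.*

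*For $\Omega(s)=s^3$ and $a_0=b_0=1$, the function $J(1,b)=(1-b^2)^3$ changes sign at $b=1$. So the condition is still needed if "saddle point" is used loosely for a stationary point which is not an extremum.*

**Example 4 (Constraints away from the data)** *Let $J=a^2-b^2$, subject to $b^2\le1$. The point $(0,1)$ is a constrained minimum, and it minimizes the Lagrangian $a^2-1$ obtained with $\lambda=1$. It is not a kernel expansion. The assumption that $C$ depends only on $Tf$ is therefore needed.*

**Example 5 (Why the Lagrangian appears in Definition 1)** *Take $x_1=(1,1)$ and $J=a^2-b^2$, subject to $f(x_1)=a+b\ge1$. At $(1,0)$, feasible changes of $a$ alone increase $J$, and feasible changes of $b$ alone decrease it. Yet $(1,0)$ is not a multiple of $k(x_1,\cdot)=(1,-1)$. Nor is it stationary, since $J=1+2t$ on the feasible line $(1+t,-t)$. Testing $J$ only on feasible moves within $\mathcal H_+$ and $\mathcal H_-$ is thus too weak a notion of stabilization.*

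## 5. Conclusion

The representer theorem in an RKKS follows from one cancellation: between functions which agree on the data, the Lagrangian changes only through the stabilizer. At a saddle point, strict monotonicity then forces orthogonality to every function vanishing on the data, and the kernel expansion follows by linear algebra. At a stationary point, the same conclusion is guaranteed exactly when the stabilizer is not flat there.
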